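# Weak repulsion, but not equally weak attraction, condenses Geyer processes with a large saturation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Recently, Jansson and Cronie (2024) showed by a three-point example that the Geyer saturation process need not be repulsive when its interaction parameter $\gamma$ is below one, nor attractive when it is above one. This left open whether the usual bounds on Point Process Learning (PPL) weights hold for the model. We study how far the failure goes when the saturation threshold $s$ is a large integer, in any dimension $d\ge2$. If $Cs^{-3/2}\le-\log\gamma\le c/s$, for suitable constants $c$ and $C$, the nominally repulsive process condenses: at some activity its intensity jumps, and two stationary Gibbs processes coexist. We also prove a matching lower bound. If $-cs^{-3/2}\le\log\gamma\le cs^{-4/3}$, the process on a torus satisfies a Poincaré inequality, uniformly in the activity and the size of the torus, and its intensity has no jump. Hence the weakest repulsion that causes condensation has exact order $s^{-3/2}$, whereas attraction of that order never causes it. For each retention probability $p<1/2$, and with constants depending on $p$, the mean PPL-weight jumps at the transition from below $p$ to above $p$.

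*Keywords:* Geyer saturation process, Gibbs point process, Papangelou conditional intensity, phase transition, Poincaré inequality, thinning, weight function

## 1 Introduction

Point Process Learning (PPL), due to Cronie et al. (2024), fits a Gibbs model by thinning a point pattern and predicting one part from the other. To centre the prediction errors, the conditional intensity is multiplied by a weight, which Jansson and Cronie (2024) studied for several standard models. Their advice on approximating it rests on a dichotomy: the weight is at most the retention probability $p$ for a repulsive model, and at least $p$ for an attractive one.

The saturation process of Geyer (1999) is customarily called repulsive for $\gamma<1$ and attractive for $\gamma>1$. Lemma 3 of Jansson and Cronie (2024), based on an example by van Lieshout, shows that neither label is correct in the sense of monotone conditional intensities. The example has only three points, so it does not tell whether anything goes wrong for typical patterns. The bounds on the weight are left undecided there.

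For $\gamma<1$ the model is also known as the $K$-nearest neighbour Strauss process, with $K$ equal to the saturation threshold $s$. It is the first example of a saturated interaction in Dereudre and Renaud-Chan (2026), who prove first-order phase transitions for such interactions under a Peierls condition. They could not verify the condition for this example, and report that simulations seem to speak against a transition. For other continuum models with weak interactions of long but finite range, Lebowitz et al. (1999) and He et al. (2025) obtain transitions close to those of a fixed mean-field limit.

In this paper we determine, up to constants, the weakest interaction at which a Geyer process with $\gamma<1$ and large integer $s$ has a jump in its intensity, in dimension $d\ge2$. Theorem 1 gives a jump whenever $Cs^{-3/2}\le-\log\gamma\le c/s$. At the lower end of this range the relative size of the jump is of order $s^{-1/2}$, so it disappears in the mean-field limit. Theorem 2 excludes a jump, at every activity, whenever $-cs^{-3/2}\le\log\gamma\le cs^{-4/3}$. The exponent $3/2$ is therefore sharp. Moreover, there is a range of $\gamma<1$ in which the "repulsive" model separates into a dense and a dilute phase, while the "attractive" model with parameter $1/\gamma$ does not. Corollary 2 shows that the bound on the PPL-weight fails even on average just above the transition.

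Section 2 recalls the necessary background. Section 3 states the two theorems and indicates where the methods come from, and Section 4 treats PPL-weights. Section 5 discusses the limitations of the results. The proofs are in Appendix A.

## 2 Preliminaries

Throughout, $d\ge2$ is fixed. The letters $c,C$ denote positive constants which depend only on $d$ and may change from line to line. Unless stated otherwise, point processes live on the flat torus $\mathcal S_L=(\mathbb R/L\mathbb Z)^d$, where $L\ge5$ is an integer. We write $|A|$ for Lebesgue measure, $\mathbf x(A)=\#(\mathbf x\cap A)$, and
$$\nabla_uf(\mathbf x)=f(\mathbf x\cup\{u\})-f(\mathbf x).$$

### 2.1 Distributional characteristics

A point process $X$ has conditional intensity $\lambda$ if the Georgii–Nguyen–Zessin (GNZ) formula
$$\mathbb E\sum_{x\in X}g(x,X\setminus\{x\})=\mathbb E\int g(u,X)\lambda(u|X)\,du\tag{2.1}$$
holds for all measurable $g\ge0$. Reweighting the law of $X$ by $\lambda(u|X)$ and normalising gives the reduced Palm distribution at $u$. It has conditional intensity $\lambda(v|\mathbf x\cup\{u\})$.

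The innovation $\mathcal I(g)$ is the sum in (2.1) minus the integral. Put $\lambda_2(u,v)=\lambda(u|X)\lambda(v|X\cup\{u\})$ and suppress the argument $X$. For bounded $g$ and $\lambda$, repeated use of (2.1) gives
$$\begin{aligned}\mathbb E\,\mathcal I(g)^2={}&\mathbb E\int g(u)^2\lambda(u)\,du+\mathbb E\iint\nabla_vg(u)\,\nabla_ug(v)\,\lambda_2(u,v)\,du\,dv\\&+\mathbb E\iint g(u)g(v)\{\lambda(u)\lambda(v)-\lambda_2(u,v)\}\,du\,dv;\end{aligned}\tag{2.2}$$
see Baddeley et al. (2008) and Coeurjolly and Rubak (2013).

### 2.2 Thinning and PPL-weights

Assign each point of $X$ independently to a validation set with probability $p\in(0,1)$, and let $X^T$ consist of the remaining points. The PPL-weight is
$$V(u)=p\,\mathbb E\left[\frac{\lambda(u|X)}{\lambda(u|X^T)}\,\middle|\,X^T\right].\tag{2.3}$$
If $\lambda(u|\mathbf x)$ decreases as points are added to $\mathbf x$, then $V(u)\le p$. If it increases, then $V(u)\ge p$.

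### 2.3 Geyer saturation processes

By scaling, we let the interaction radius be $1/2$. Let $B_u$ be the closed ball of this radius around $u$, and $|B|$ its volume. Given $\beta,\gamma>0$ and an integer $s\ge1$, the Geyer process has density proportional to
$$\beta^{\#\mathbf x}\prod_{x\in\mathbf x}\gamma^{\min(s,\,\mathbf x(B_x)-1)}=z^{\#\mathbf x}e^{\alpha G(\mathbf x)}$$
with respect to the unit-rate Poisson process. Here
$$z=\beta\gamma^s,\qquad\alpha=-\log\gamma,\qquad G(\mathbf x)=\sum_{x\in\mathbf x}\big(s+1-\mathbf x(B_x)\big)_+.$$
From now on, "repulsion" and "attraction" refer only to the cases $\gamma<1$ and $\gamma>1$.

Let $Q$ be a unit cube or a ball $B_u$. Covering $Q$ by $C$ sets of diameter at most $1/2$ shows that
$$\#\{x\in\mathbf x\cap Q:\mathbf x(B_x)\le k\}\le Ck,\qquad k\ge1.\tag{2.4}$$
The conditional intensity is $\lambda(u|\mathbf x)=ze^{\alpha\nabla_uG(\mathbf x)}$, where
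$$\nabla_uG(\mathbf x)=\big(s-\mathbf x(B_u)\big)_+-\#\{x\in\mathbf x\cap B_u:\mathbf x(B_x)\le s\},\qquad|\nabla_uG|\le Cs.\tag{2.5}$$

Let $\psi_L(\log z)$ be $L^{-d}$ times the logarithm of the normalising constant. Then $\psi_L'$ is the intensity $\rho_L=\mathbb E\#X/L^d$, and $\psi_L''=\operatorname{Var}(\#X)/L^d$. By (2.4), cutting the torus into boxes changes $G$ by at most $Cs^2$ per unit area of the cuts. The usual subadditivity argument therefore shows that $\psi_L$ converges, locally uniformly, to a finite convex function $\psi$, the pressure.

**Definition 1.** Let $\rho_-(\beta)$ and $\rho_+(\beta)$ be the left and right derivatives of $\psi$ at $\log(\beta\gamma^s)$. The model with parameters $(\gamma,s)$ *condenses at* $\beta$ if $\rho_-(\beta)<\rho_+(\beta)$.

By convexity, every limit point of $\rho_L$ lies in $[\rho_-(\beta),\rho_+(\beta)]$. Condensation thus means that the limiting intensity jumps. We shall use the quantities
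$$n=\frac{s+1}{|B|},\qquad a=\frac{\alpha(s+1)}2,\qquad M=na^2=\frac{\alpha^2(s+1)^3}{4|B|}.\tag{2.6}$$
Note that $n$ is the intensity at which a typical ball is just saturated.

## 3 Condensation as an effect of weak repulsion

The heuristic behind our first result is as follows. By (2.5), $\lambda=z$ where all nearby balls are oversaturated, while $\lambda\approx ze^{-2a}$ where they are slightly undersaturated. For $\gamma<1$ and $z=ne^a$, both intensities $ne^a$ and $ne^{-a}$ are therefore self-consistent. Their difference exceeds the Poisson noise in a ball when $M$ is large. Theorem 1, proved in Appendix A.1, confirms that this suffices.

**Theorem 1.** *Let $d\ge2$ and $\eta\in(0,1)$. There are $c_1,C_1>0$, depending only on $d$ and $\eta$, with the following property. If $s\ge1$ is an integer and*
$$C_1s^{-3/2}\le-\log\gamma\le c_1s^{-1},\tag{3.1}$$
*then the Geyer model condenses at some $\beta_c$ with $|\log(\beta_c\gamma^s/n)-a|\le\eta a$, and*
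$$\rho_-(\beta_c)\le n\{1-(1-\eta)a\},\qquad\rho_+(\beta_c)\ge n\{1+(1-\eta)a\}.\tag{3.2}$$
*Moreover, there are two stationary point processes on $\mathbb R^d$, with intensities $\rho_-(\beta_c)$ and $\rho_+(\beta_c)$, which both have the Geyer conditional intensity with parameters $(\beta_c,\gamma,s)$.*

The proof writes the process as an Ising-type model with a perturbation which is small compared with $M$, but need not be small in absolute terms. We use the contours and the induction over volumes of Pirogov and Sinai (1975) and Zahradník (1984); see Friedli and Velenik (2017, Chapter 7). In place of truncated pressures and cluster expansions, we use two constrained variational problems and Shearer's entropy inequality.

We next turn to the lower bound, which is proved in Appendix A.2.

**Theorem 2.** *Let $d\ge2$ and $\eta\in(0,1)$. There is $c_2>0$, depending only on $d$ and $\eta$, with the following property. If $s\ge1$ is an integer and*
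$$-c_2s^{-3/2}\le\log\gamma\le c_2s^{-4/3},\tag{3.3}$$
*then, for all $\beta>0$, $L\ge5$ and square-integrable $f$, the Geyer process on $\mathcal S_L$ satisfies*
$$\operatorname{Var}f(X)\le(1+\eta)\,\mathbb E\int(\nabla_uf(X))^2\lambda(u|X)\,du.\tag{3.4}$$
*In particular, $\operatorname{Var}(\#X)\le(1+\eta)\mathbb E\#X$, and the model does not condense at any $\beta$.*

We follow the Bochner method of Boudou et al. (2006). The idea of discarding a positive semidefinite part of the interaction appears, for pair potentials, in Kondratiev et al. (2013). Bounding the interaction over all configurations would cover only $|\log\gamma|\le cs^{-2}$ for $\gamma<1$, when $z\approx n$. The improvement comes from an estimate for the points which lie exactly at the saturation threshold (Lemma 2).

Let $\alpha_{\rm rep}(s)$ be the infimum of $|\log\gamma|$ over those $\gamma<1$ for which the model condenses at some $\beta$. Define $\alpha_{\rm att}(s)$ in the same way for $\gamma>1$, with $\inf\emptyset=\infty$. Taking $\eta=1/2$ in the two theorems gives the following.

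**Corollary 1.** *For $d\ge2$ and all sufficiently large integers $s$,*
$$cs^{-3/2}\le\alpha_{\rm rep}(s)\le Cs^{-3/2},\qquad\alpha_{\rm att}(s)\ge cs^{-4/3}.$$

## 4 PPL-weights at the transition

Jansson and Cronie (2024, Section 4.2) propose to estimate the weight by averaging $p\lambda(u|X)/\lambda(u|X^T)$ over locations and thinnings. At the true parameter, this estimator has expectation $\mathbb EV(u)$, which on the torus does not depend on $u$. The next result is proved in Appendix A.3.

**Corollary 2.** *Let $d\ge2$ and $p\in(0,1/2)$. The constants in (3.1) can be chosen, depending only on $d$ and $p$, so that for $\beta$ in some neighbourhood of $\beta_c$,*
$$\limsup_{L\to\infty}\mathbb EV(u)\le p(1-2pa)\quad\text{if }\beta<\beta_c,$$
$$\liminf_{L\to\infty}\mathbb EV(u)\ge p\{1+(1-2p)a\}\quad\text{if }\beta>\beta_c.$$

Thus the bound $V\le p$ can fail in mean with $\gamma<1$ arbitrarily close to one. This includes the values $p\in[0.3,0.4]$ recommended by Jansson and Cronie (2024). By (2.5) we have $|V/p-1|\le Ca$ in this regime, so the violation has the largest possible order.

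## 5 Discussion

The non-monotonicity noted by Jansson and Cronie (2024) is not confined to exceptional configurations. Near the saturation intensity it acts as a positive feedback for $\gamma<1$. When $s$ is large, this feedback separates two phases once $|\log\gamma|$ reaches a large multiple of $s^{-3/2}$, and it cannot do so below a small multiple.

Some limitations should be kept in mind. We have not computed the constants, and Theorem 1 says nothing about small thresholds such as $s=2$, which Jansson and Cronie (2024) use in their simulations. It also does not cover $-\log\gamma>c_1/s$. For $\gamma>1$ we have only a lower bound. We do not claim that the exponent $4/3$ is optimal, and we have not shown that $\alpha_{\rm att}(s)$ is finite. A mean-field calculation suggests that it has order $s^{-1}$. It would also be interesting to know whether $s^{3/2}\alpha_{\rm rep}(s)$ converges.

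## A Proofs

### A.1 Proof of Theorem 1

We first prove a lemma on lattice systems, and then write the Geyer process as such a system.

For a site $i$ in $\mathbb Z^d$ or $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, let $Q_i=i+[0,1)^d$ and $U_i=\{j:\|j-i\|_\infty\le1\}$. Distance, adjacency and connectivity of sites refer to $\|\cdot\|_\infty$. For a set $A$ of sites, put $\widehat A=\bigcup_{i\in A}Q_i$ and $\partial A=\{i\in A:U_i\not\subseteq A\}$.

Split each $Q_i$ into $\ell^d$ congruent half-open subcubes. Site $i$ carries a state $(\sigma_i,\omega_i)$. Here $\sigma_i:Q_i\to\{-1,1\}$ is constant on subcubes, and $\omega_i$ belongs to a standard probability space. Under the reference measure $\pi$, all these variables are independent, the $\sigma_i$ are uniform and the $\omega_i$ have a common law. The $\sigma_i$ together form a function $\sigma$.

Let $J=\mathbf 1_{B_0}/|B|$ and $J_2=J*J$. Then $J_2$ is a continuous probability density, positive exactly on the open unit ball. Define
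$$\mathcal C(\sigma)=\iint J_2(u-v)\mathbf 1\{\sigma(u)\ne\sigma(v)\}\,du\,dv.$$
Let $Y_i=Y(\omega_i)\ge0$, and let $\Phi_i,\Phi_i'$ be the translates of two measurable functions of the states in $U_0$. On the torus, put
$$H=M\mathcal C(\sigma)-hM\int\sigma-\sum_{i\in\mathbb T}(\Phi_i+h\Phi_i'),\qquad P_L(h)=L^{-d}\log\int e^{-H}d\pi.\tag{A.1}$$

**Lemma 1.** *There is $\delta_0>0$, depending only on $d\ge2$, with the following property. Suppose that $0<\varepsilon\le\delta\le\delta_0$ and*
$$\ell^d\le\delta\varepsilon M,\qquad|\Phi_i|+\varepsilon|\Phi_i'|\le\sum_{j\in U_i}Y_j,\qquad\log\pi(e^{2Y_0/\delta})\le\varepsilon M.\tag{A.2}$$
*Then for each $L\ge5$ there is $h_L\in[-\varepsilon,\varepsilon]$ such that*
$$P_L(h)\ge P_L(h_L)+(1-C\sqrt\delta)M|h-h_L|-CM/L,\qquad h\in\mathbb R.$$

*Proof.* We decrease $\delta_0$ whenever needed. Until the last step, $|h|\le\varepsilon$. Note that $M\ge\delta^{-2}$.

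**Local free energies.** For $\kappa\in\{-1,1\}$, let
$$D_A^\kappa=\{u\in\widehat A:\sigma(u)\ne\kappa\},\qquad x_j^\kappa=|D^\kappa_{\{j\}}|,\qquad q_j^\kappa=(x_j^\kappa)^2+Y_j/M.$$
Let $\sigma_A^\kappa$ equal $\sigma$ on $\widehat A$ and $\kappa$ elsewhere. Define
$$H_A^\kappa=M\mathcal C(\sigma_A^\kappa)-hM\int_{\widehat A}\sigma-\sum_{i:\,U_i\subseteq A}(\Phi_i+h\Phi_i'),$$
so that $H^\kappa_{\mathbb T}=H$. We have $H_A^\kappa=\sum_{i\in A}e^\kappa_{i,A}$, where
$$e^\kappa_{i,A}=2Mx_i^\kappa-2M\iint_{D^\kappa_{\{i\}}\times D^\kappa_A}J_2(u-v)\,du\,dv-hM\int_{Q_i}\sigma-\mathbf 1\{U_i\subseteq A\}(\Phi_i+h\Phi_i').$$
Since $x_i^\kappa x_j^\kappa\le q_i^\kappa+q_j^\kappa$, it follows that for $i\in A\subseteq A'$,
$$|e^\kappa_{i,A}-e^\kappa_{i,A'}|\le CM\,\mathbf 1\{U_i\cap A'\not\subseteq A\}\sum_{j\in U_i\cap A'}q_j^\kappa.\tag{A.3}$$

Let $Z_A^\kappa=\int e^{-H_A^\kappa}d\pi$, and let $\mu_A^\kappa$ be the corresponding Gibbs distribution of the states in $A$. Write $\operatorname{Ent}$ for relative entropy with respect to $\pi$, and $\nu_A$ for the marginal on $A$ of a distribution $\nu$. We consider only distributions of finite entropy. By (A.2) these include the $\mu_A^\kappa$, and they integrate each $Y_j$. By the Gibbs variational principle, the free energy
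$$F_A^\kappa(\nu)=\operatorname{Ent}(\nu_A)+\nu(H_A^\kappa)$$
has minimum $-\log Z_A^\kappa$, attained at $\mu_A^\kappa$.

Let $\nu$ be translation invariant on $\mathbb T$, and put $f_h(\nu)=L^{-d}F^\kappa_{\mathbb T}(\nu)$. Shearer's inequality for relative entropy (Madiman and Tetali, 2010) says that if a family of sets covers each site exactly $k$ times, then the entropies of their marginals sum to at most $k\operatorname{Ent}(\nu)$. Applied to the translates of $A$, it gives $\operatorname{Ent}(\nu_A)\le\#A\,L^{-d}\operatorname{Ent}(\nu)$. Together with (A.3), this yields
$$F_A^\kappa(\nu)\le\#A\,f_h(\nu)+CM\nu(q_0^\kappa)\,\#\partial A.\tag{A.4}$$
We also have $L^{-d}\operatorname{Ent}(\nu)\ge\operatorname{Ent}(\nu_{\{0\}})\ge t\nu(Y_0)-\log\pi(e^{tY_0})$. By (A.2) and Jensen's inequality, therefore,
$$f_h(\nu)\ge(t-3^d)\nu(Y_0)-\tfrac12t\delta\varepsilon M-hM\,\nu\Big(\int_{Q_0}\sigma\Big),\qquad0\le t\le2/\delta.\tag{A.5}$$

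**Choice of $h_L$.** Define the constrained pressures
$$P^\kappa(h)=\sup\{-f_h(\nu):\nu\text{ translation invariant},\ \nu(q_0^\kappa)\le2\delta\}.$$
They are Lipschitz in $h$, because the constraint bounds $\nu(|\Phi_0'|)$. The constraint also gives
$$1-2\sqrt{2\delta}\le\kappa\,\nu\Big(\int_{Q_0}\sigma\Big)\le1.\tag{A.6}$$
For a lower bound on $P^\kappa$, use $\pi$ conditioned on $\sigma\equiv\kappa$. This measure has entropy $\ell^d\log2$ per site, and $\pi(Y_0)\le\delta\varepsilon M/2$. For an upper bound, use (A.6) and (A.5) with $t=3^d$. We get
$$\kappa hM-C\delta\varepsilon M\le P^\kappa(h)\le(\kappa h)_+M+C\delta\varepsilon M.$$
Hence $P^+-P^-$ changes sign on $[-\varepsilon,\varepsilon]$. Fix a zero $h=h_L$, and let $P^*$ be the common value. Then $|P^*|\le2\varepsilon M$.

Choose $\nu^\kappa$ satisfying the constraint and $f_{h_L}(\nu^\kappa)\le-P^*+\varepsilon ML^{-d}$. By (A.4), for every proper subset $A$ of $\mathbb T$,
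$$F_A^\kappa(\nu^\kappa)\le-P^*\#A+C\delta M\,\#\partial A.\tag{A.7}$$

**An upper bound for partition functions.** Let $\Lambda\subseteq\Lambda_L=\{1,\dots,L-1\}^d$. Then $H_\Lambda^\kappa$ and $\partial\Lambda$ are the same in $\mathbb T$ as in $\mathbb Z^d$. We claim that
$$\mu_\Lambda^\kappa(q_j^\kappa)\le2\delta\quad\text{for all }j\in\Lambda\tag{A.8}$$
implies
$$\log Z_\Lambda^\kappa\le P^*\#\Lambda+C\delta M\,\#\partial\Lambda.\tag{A.9}$$

To see this, let $\nu'=\mu_\Lambda^\kappa\otimes\nu^\kappa_{\mathbb T\setminus\Lambda}$. By (A.8), the average of the translates of $\nu'$ satisfies the constraint. By convexity of entropy, its free energy is at most that of $\nu'$. Thus, by (A.3) and (A.7),
$$\begin{aligned}-P^*L^d\le F^\kappa_{\mathbb T}(\nu')&\le F_\Lambda^\kappa(\mu_\Lambda^\kappa)+F^\kappa_{\mathbb T\setminus\Lambda}(\nu^\kappa)+C\delta M\,\#\partial\Lambda\\&\le-\log Z_\Lambda^\kappa-P^*(L^d-\#\Lambda)+C\delta M\,\#\partial\Lambda.\end{aligned}$$
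This is (A.9).

**Contours.** We prove (A.8), for both signs and every $\Lambda\subseteq\Lambda_L$ with $\mathbb Z^d\setminus\Lambda$ connected, by induction on $\#\Lambda$. The empty set is trivial. Fix $\Lambda$ and $\kappa$, work in $\mathbb Z^d$, and put $\sigma=\kappa$ and $Y=0$ outside $\Lambda$.

Say that a site $j$ has *sign* $\kappa'$ if $q_j^{\kappa'}\le\delta$. A site has at most one sign. Call $i$ *correct* if all sites of $U_i$ have a common sign. A *contour* is a connected component of the finite set of incorrect sites. A *cluster* is a connected component of the correct sites, and all its sites have the same sign.

We use the standard fact that $\partial A$ is connected whenever $A$ and $\mathbb Z^d\setminus A$ are both connected (see Timár, 2013). If $\Gamma$ is a contour and $A$ is a component of its complement, then $\partial A$ is a connected set of correct sites. We call their common sign the *label* of $A$. Every site of $A$ within distance 2 of $\Gamma$ has this sign. Since $d\ge2$, exactly one component is unbounded.

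Fix $\Gamma$ and a labelling in which the unbounded component has label $\kappa$. Let $\mathcal A$ be the event, assumed non-empty, that $\Gamma$ is a contour with these labels. Let $I$ be the union of the components labelled $-\kappa$, and put
$$\Gamma'=\Gamma\cap\Lambda,\qquad O=\Lambda\setminus(\Gamma\cup I).$$
We have $I\subseteq\Lambda$. Otherwise, a path to infinity in $\mathbb Z^d\setminus\Lambda$ would leave $I$ through a site of $\partial I$ with sign $\kappa$.

For each $i\in\Gamma$, the set $U_i\cap\Gamma$ contains either a site without a sign or two adjacent sites of opposite signs. In particular, $\Gamma'\neq\emptyset$. Since $\mathbb Z^d\setminus I$ is connected, the induction hypothesis gives (A.8) and (A.9) for $I$.

**The Peierls estimate.** Let $\mathcal C_\Gamma$ be the part of $\mathcal C(\sigma)$ with $u,v\in\widehat\Gamma$. Two adjacent sites of opposite signs contribute at least $c-C\sqrt\delta$ to it. A site $j$ without a sign has either $Y_j>\delta M/2$ or $x_j^+x_j^-\ge c\sqrt\delta$. Moreover,
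$$x_j^+x_j^-\le C\iint_{Q_j^2}J_2(u-v)\mathbf 1\{\sigma(u)\ne\sigma(v)\}\,du\,dv.$$
Indeed, divide the segment from $u$ to $v$ into $k=\lceil2\sqrt d\rceil$ equal steps. If $\sigma(u)\ne\sigma(v)$, then $\sigma$ differs at the ends of some step. The map from $(u,v)$ to these ends is linear with Jacobian $k^{-d}$, and $J_2\ge c$ on $B_0$. Consequently, on $\mathcal A$,
$$M\mathcal C_\Gamma+\delta^{-1}\sum_{j\in\Gamma'}Y_j\ge c\sqrt\delta M\,\#\Gamma.\tag{A.10}$$

We also have, on $\mathcal A$,
$$H_\Lambda^\kappa\ge H_O^\kappa+H_I^{-\kappa}+M\mathcal C_\Gamma-3^d\sum_{j\in\Gamma'}Y_j-C\delta M\,\#\Gamma.\tag{A.11}$$
We check this term by term. Distinct components of $\mathbb Z^d\setminus\Gamma$ do not interact through $J_2$. If $i$ lies in a component labelled $\kappa'$ and is adjacent to $j\in\Gamma$, then both have sign $\kappa'$. For $u\in Q_i$ and $v\in Q_j$,
$$\mathbf 1\{\sigma(u)\ne\sigma(v)\}\ge\mathbf 1\{\sigma(u)\ne\kappa'\}-\mathbf 1\{\sigma(u)\ne\kappa',\ \sigma(v)\ne\kappa'\},$$
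and the last indicator has integral at most $\delta$. This accounts for $\mathcal C$. The field on $\Gamma'$ contributes at most $\delta M\#\Gamma$. The omitted terms $\Phi_i+h\Phi_i'$ involve only sites within distance 2 of $\Gamma$, and those outside $\Gamma$ have $Y_j\le\delta M$. This proves (A.11).

Let $\mathcal B\supseteq\mathcal A$ be the event that all sites of $O$ within distance 2 of $\Gamma$ have sign $\kappa$. It depends only on the states in $O$. Put $Z'=\int_{\mathcal B}e^{-H_O^\kappa}d\pi$, and let $j\in\Gamma'\cup I$. Insert (A.10) in (A.11), and integrate separately over $O$, $I$ and $\Gamma'$. This gives
$$\int_{\mathcal A}(1+Y_j/M)e^{-H_\Lambda^\kappa}d\pi\le2Z'Z_I^{-\kappa}e^{-(c\sqrt\delta-C\delta)M\#\Gamma}.\tag{A.12}$$
On $\Gamma'$ we used (A.2) and $3^d+1+1/\delta\le2/\delta$. The factor $1+Y_j/M$ is at most $e^{Y_j}$ if $j\in\Gamma'$. If $j\in I$, it has $\mu_I^{-\kappa}$-mean at most 2, by induction.

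To bound $Z_\Lambda^\kappa$ from below, fix states on $O$ in $\mathcal B$. Apply the variational principle to the integral over $I\cup\Gamma'$, with the marginal of $\nu^\kappa$ as trial measure. All boundary terms lie within distance 2 of $\Gamma$. Hence (A.3), (A.7) and $|P^*|\le2\delta M$ give
$$Z_\Lambda^\kappa\ge Z'e^{P^*\#I-C\delta M\#\Gamma}.$$
Combine this with (A.12), with (A.9) for $I$, and with $q_j^\kappa\le1+Y_j/M$. For small $\delta_0$ we obtain
$$\mu_\Lambda^\kappa(q_j^\kappa\mathbf 1_{\mathcal A})\le2e^{-c\sqrt\delta M\#\Gamma},\qquad j\in\Gamma'\cup I.\tag{A.13}$$

If $j\in\Lambda$ does not have sign $\kappa$, then such an event $\mathcal A$ occurs with $j\in\Gamma'\cup I$. Indeed, take a shortest chain of successively adjacent clusters and contours, from the unbounded cluster to the cluster or contour containing $j$. Let $\Gamma$ be the first contour in the chain which contains $j$ or is followed by a cluster of sign $-\kappa$. The part of the chain before $\Gamma$ lies in the unbounded component of $\mathbb Z^d\setminus\Gamma$, which therefore has label $\kappa$. The part after $\Gamma$, if any, lies in a single component, with label $-\kappa$.

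There are at most $C^k$ labelled connected sets of size $k$ which contain or surround $j$. Since $M\ge\delta^{-2}$, (A.13) gives
$$\mu_\Lambda^\kappa(q_j^\kappa)\le\delta+2\sum_{k\ge1}C^ke^{-c\delta^{-3/2}k}\le2\delta.$$
This completes the induction.

**Conclusion.** Let $\mu_{\mathbb T}$ be the Gibbs distribution on the torus at $h_L$. It is translation invariant, and $f_{h_L}(\mu_{\mathbb T})=-P_L(h_L)\le-P^*$. Each $\nu\in\{\mu_{\mathbb T},\nu^+,\nu^-\}$ thus has $f_{h_L}(\nu)\le3\varepsilon M$. Taking $t=2/\delta$ in (A.5) gives
$$\nu(Y_0)\le5\delta\varepsilon M.\tag{A.14}$$
By (A.4) for $\mu_{\mathbb T}$, we get
$$-\log Z^+_{\Lambda_L}\le-P_L(h_L)\#\Lambda_L+CM\,\#\partial\Lambda_L.$$
Comparison with (A.9) shows that $P_L(h_L)\le P^*+CM/L$.

Finally, for any real $h$, let $\kappa$ be the sign of $h-h_L$. The variational principle gives
$$P_L(h)\ge-f_{h_L}(\nu^\kappa)+(h-h_L)\,\nu^\kappa\Big(M\int_{Q_0}\sigma+\Phi_0'\Big).$$
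By (A.2) and (A.14), $\nu^\kappa(|\Phi_0'|)\le C\delta M$. Together with (A.6), this proves the lemma. ∎

*Proof of Theorem 1.* By (2.6), the constants in (3.1) can be chosen to make $a$ as small and $M$ as large as we wish. We assume $0<a\le1\le M$.

**The spin representation.** Write $z=ne^{a(1+h)}$ and $m(u)=X(B_u)/(s+1)$. For a subcube $W$ and a site $i$, put
$$t_W=an\int_W(m-1),\qquad r_i(X)=2a\sum_{x\in X\cap Q_i}(1-m(x))_++\sum_{W\subseteq Q_i}\{t_W-\log(2\cosh t_W)\}.$$
We have $\sum_Wt_W=a(\#X-nL^d)$ and $\alpha G(X)=2a\sum_{x\in X}(1-m(x))_+$. Expanding $\prod_W2\cosh t_W$ therefore gives the exact identity
$$e^{a(\#X-nL^d)+\alpha G(X)}=\sum_\sigma\exp\Big\{a\int(J*\sigma)(dX-n\,du)+\sum_ir_i(X)\Big\}.\tag{A.15}$$

Let the $\omega_i$ be independent unit-rate Poisson processes on $Q_i\times[0,3n]$. Let $X^\sigma$ consist of the locations $u$ of their points $(u,y)$ with $y\le ne^{aJ*\sigma(u)}$. Then $X^\sigma$ is Poisson with intensity $ne^{aJ*\sigma}$. If $X$ is Poisson with intensity $n$ and $f\ge0$, then
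$$\mathbb E\big[e^{a\int(J*\sigma)(dX-n\,du)}f(X)\big]=e^{n\int(e^{aJ*\sigma}-1-aJ*\sigma)}\,\mathbb Ef(X^\sigma).$$
Also, $\int(J*\sigma)^2=L^d-2\mathcal C(\sigma)$. Multiply (A.15) by $e^{ha(\#X-nL^d)}$ and take expectations. We obtain
$$\psi_L\big(\log n+a(1+h)\big)=\text{const}+anh+P_L(h),\tag{A.16}$$
where the constant depends on neither $h$ nor $L$, and $P_L$ is given by (A.1) with
$$\Phi_i=r_i(X^\sigma)+n\int_{Q_i}\Big(e^{aJ*\sigma}-1-aJ*\sigma-\tfrac12a^2(J*\sigma)^2\Big),$$
$$\Phi_i'=a\big(X^\sigma(Q_i)-n\big)-M\int_{Q_i}J*\sigma.$$
Both depend only on the states in $U_i$, since the balls have radius $1/2$. It remains to verify (A.2).

**A pointwise bound for the remainder.** Let $\bar X_j(A)=X(A\cap Q_j)-n|A\cap Q_j|$. Let $\Delta_j$ be the supremum of $|\bar X_j(A)|$ over all balls $A=B_u$ and subcubes $A=W$, and put
$$\Omega_j=\sup_{|u-v|<\sqrt d/\ell}|\bar X_j(B_u)-\bar X_j(B_v)|,\qquad S_j=\ell^d+a\Omega_j+a\ell^d\min(\Delta_j,\Delta_j^2/n).$$
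We claim that
$$|r_i|\le C\sum_{j\in U_i}S_j.\tag{A.17}$$

On $Q_i$ we have $|m-1|\le C\sum_{j\in U_i}\Delta_j/n$. On each subcube of $Q_i$, the oscillation of $m$ is at most $w=C\sum_{j\in U_i}\Omega_j/n$. Let $g_W=\inf_W(1-m)_+$. With sums over $W\subseteq Q_i$,
$$\Big|\sum_{x\in X\cap Q_i}(1-m(x))_+-\sum_Wg_WX(W)\Big|\le Cnw,$$
because only points with $m(x)<1$ contribute, and by (2.4) there are at most $Cn$ of them. Furthermore,
$$\Big|\sum_W\frac{(-t_W)_+}a-\sum_Wg_Wn|W|\Big|\le nw,\qquad\Big|\sum_Wg_W\bar X_i(W)\Big|\le\ell^d\Delta_i\min\Big(1,\frac Cn\sum_{j\in U_i}\Delta_j\Big).$$
Since $|t-\log(2\cosh t)+2(-t)_+|\le\log2$, these three bounds give (A.17).

Taylor's formula now shows that the second condition in (A.2) holds with
$$Y_j=C\max_\sigma\big\{S_j(X^\sigma)+aM+\varepsilon a\,|X^\sigma(Q_j)-\mathbb EX^\sigma(Q_j)|\big\}.$$
The maximum involves at most $2^{(3\ell)^d}$ distinct terms, and $Y_j$ depends only on $\omega_j$.

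**The exponential moment.** We use Corollary 2 of Reynaud-Bouret (2003) in the following form. Let $X$ be Poisson with finite intensity measure $\varrho$, and let $Z=\sup_\varphi|\int\varphi\,(dX-d\varrho)|$ over a countable family with $|\varphi|\le1$ and $\int\varphi^2d\varrho\le v_0$. Then
$$\mathbb P\big(Z>2\mathbb EZ+C\sqrt{v_0y}+Cy\big)\le e^{-y},\qquad y>0.$$

Apply this to $X^\sigma\cap Q_j$ and to the families defining $\Delta_j$ and $\Omega_j$, with $v_0=Cn$ and $v_0=Cn/\ell$ respectively. Almost surely, rational centres suffice in these suprema. Balls and cubes form a Vapnik–Chervonenkis class. Conditioning on the number of points therefore gives $\mathbb EZ\le C\sqrt n$ for both families (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). The intensity of $X^\sigma$ differs from $n$ by at most $2an$.

With $\xi$ standard exponential and $\preceq$ denoting stochastic order, it follows that
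$$a\Omega_j\preceq C\big(M/\ell+\sqrt M+\sqrt{M\xi/\ell}+a\xi\big),\qquad\Delta_j\preceq C\big(an+\sqrt n+\sqrt{n\xi}+\xi\big).$$
The second bound implies $\min(\Delta_j,\Delta_j^2/n)\preceq C(M+1+\xi)$. Now use Hölder's inequality, the bound $Ct\sqrt{M\xi/\ell}\le\xi/4+C^2t^2M/\ell$, and the Poisson moment generating function for the last term of $Y_j$. For fixed $t\ge1$, $\ell$ and $\varepsilon$, we obtain
$$\limsup_{a\to0,\ M\to\infty}M^{-1}\log\pi(e^{tY_0})\le Ct^2(\ell^{-1}+\varepsilon^2).\tag{A.18}$$

Choose $\delta\le\min(\delta_0,\eta)$ so that $C\sqrt\delta\le\eta$ in Lemma 1, and put $t=2/\delta$. Then choose $\varepsilon\le\delta$ small and, after that, $\ell$ large, so that the right-hand side of (A.18) is below $\varepsilon/2$. All of (A.2) now holds once $a$ is small and $M$ is large, depending only on $d$ and $\eta$.

**Passage to the limit.** Along a subsequence, $h_L\to h_c\in[-\eta,\eta]$. Put $t_c=\log n+a(1+h_c)$ and $\beta_c=\gamma^{-s}e^{t_c}$. Since $M/a=na$, Lemma 1 and (A.16) give
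$$\psi(t)\ge\psi(t_c)+n(t-t_c)+(1-\eta)na|t-t_c|,\qquad t\in\mathbb R.$$
This proves (3.2).

The last assertion follows by the usual compactness argument (cf. Dereudre, 2019). By convexity, for either sign we can choose $t_L\to t_c$ with $\psi_L'(t_L)\to\rho_\pm(\beta_c)$. Extend the corresponding torus processes periodically to $\mathbb R^d$. They are stationary. By (2.5), their restrictions to a fixed bounded set have densities bounded by a constant times $\zeta^{\#\mathbf x}$, with $\zeta$ independent of $L$. A subsequence therefore converges on all local measurable functions which grow at most linearly in the number of points. The limit is stationary and has intensity $\rho_\pm(\beta_c)$. It satisfies (2.1), since $\lambda$ is bounded and has finite range. ∎

### A.2 Proof of Theorem 2

For a process with conditional intensity $\lambda$, write
$$\mathcal E(g)=\mathbb E\int(\nabla_vg)^2\lambda(v|X)\,dv,\qquad K_u=\#\{x\in X\cap B_u:X(B_x)=s\}.$$

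**Lemma 2.** *Let $X$ be a point process on $\mathcal S_L$ whose conditional intensity satisfies $ze^{-b}\le\lambda\le ze^b$, where $z>0$ and $0\le b\le1$. For every integer $s\ge1$, every $u$ and every bounded $g$,*
$$z\,\mathbb E\big[g^2\mathbf 1\{X(B_u)<s\}\big]\le Cs\,\{\mathbb Eg^2+\mathcal E(g)\},\tag{A.19}$$
$$z\,\mathbb E[g^2K_u]\le C(s^{3/2}+bs^2)\{\mathbb Eg^2+\mathcal E(g)\}.\tag{A.20}$$

*Proof.* Fix a ball $B$ of radius $1/2$, and define $y_j,e_j\ge0$ by
$$y_j^2=\mathbb E\big[g^2\mathbf 1\{X(B)=j\}\big],\qquad e_j^2=\mathbb E\Big[\mathbf 1\{X(B)=j\}\int(\nabla_vg)^2\lambda(v|X)\,dv\Big].$$
The GNZ formula gives
$$(j+1)y_{j+1}^2=\mathbb E\Big[\mathbf 1\{X(B)=j\}\int_Bg(X\cup\{v\})^2\lambda(v|X)\,dv\Big].$$
By the triangle inequality in $L^2$, there is $\zeta_j\in[z|B|e^{-b},z|B|e^b]$ such that
$$\big|\sqrt{j+1}\,y_{j+1}-\sqrt{\zeta_j}\,y_j\big|\le e_j.\tag{A.21}$$
In particular,
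$$zy_j^2\le C\{(j+1)y_{j+1}^2+e_j^2\}.\tag{A.22}$$
Summing over $j<s$ proves (A.19).

Let $r=\lceil(s^{-1/2}+b)^{-1}\rceil$, so that $(r-1)^2<s$ and $(r-1)b<1$. If $z|B|\ge s$, then (A.21) gives
$$y_j\le\sqrt{e^b(j+1)/s}\;y_{j+1}+Cs^{-1/2}e_j,\qquad s\le j\le s+r-2.$$
If $z|B|<s$, it gives
$$y_{j+1}\le\sqrt{e^bs/(j+1)}\;y_j+Cs^{-1/2}e_j,\qquad s-r+1\le j\le s-1,$$
since $j+1\ge s/2$ in this range. In either case, products of the square-root factors are at most $\exp\{C(r-1)b+C(r-1)^2/s\}\le C$. Iterating, we find $r$ indices $j<2s$ for which
$$y_s\le Cy_j+Cs^{-1/2}\sum_{|i-s|<r}e_i.$$
Square this, apply the Cauchy–Schwarz inequality, and average over these indices. Since $1/r+r/s\le C(s^{-1/2}+b)$, the result and (A.22) give
$$zy_{s-1}^2\le C(\sqrt s+bs)\sum_{j<2s}(y_j^2+e_j^2).\tag{A.23}$$

Apply (A.23) to the reduced Palm distribution at $x$, the ball $B_x$ and the function $g(\cdot\cup\{x\})$. Multiply by the intensity at $x$ and integrate over $x\in B_u$. By the GNZ formula, the left-hand side becomes $z\mathbb E[g^2K_u]$. The sum on the right becomes
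$$\mathbb E\Big[\#\{x\in X\cap B_u:X(B_x)\le2s\}\Big(g^2+\int(\nabla_vg)^2\lambda(v|X)\,dv\Big)\Big].$$
By (2.4), the count is at most $Cs$. This proves (A.20). ∎

*Proof of Theorem 2.* By (2.5), the Geyer process and its reduced Palm distributions satisfy the hypothesis of Lemma 2 with $b=C|\alpha|s$. This is at most 1 if $c_2$ is small.

Let $\mathcal L$ generate the reversible birth-and-death process with birth rate $\lambda$ and unit death rate. Its Dirichlet form is $\mathcal E$. For bounded $f$, put $g_u=\nabla_uf$. Then $-\mathcal Lf=\mathcal I(g)$, and (2.2) reads
$$\mathbb E(\mathcal Lf)^2=\mathcal E(f)+\mathcal E_2(f)+\mathcal R,\tag{A.24}$$
where
$$\mathcal E_2(f)=\mathbb E\iint(\nabla_vg_u)^2\lambda_2(u,v)\,du\,dv,\qquad\mathcal R=\mathbb E\iint g_ug_v\lambda(u)\lambda(v)\big(1-e^{\alpha\nabla_u\nabla_vG}\big)du\,dv.$$

From the definition of $G$, we have $\nabla_u\nabla_vG=K(u,v)-K'(u,v)$, with
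$$K(u,v)=\sum_{x\in X:\,X(B_x)=s}\mathbf 1_{B_x}(u)\mathbf 1_{B_x}(v),$$
$$K'(u,v)=\mathbf 1_{B_u}(v)\big(\mathbf 1\{X(B_u)<s\}+\mathbf 1\{X(B_v)<s\}\big).$$
The kernel $K$ is positive semidefinite, $K\le Cs$ by (2.4), and $\int K(u,v)\,dv=|B|K_u$.

If $\alpha\ge0$, then $|1-e^{\alpha(K-K')}|\le C\alpha(K+K')$. If $\alpha<0$, then
$$\big|1-e^{\alpha(K-K')}-|\alpha|K\big|\le C(\alpha^2sK+|\alpha|K'),$$
and the term $|\alpha|K$ makes a non-negative contribution to $\mathcal R$. Put $\vartheta=\alpha$ in the first case and $\vartheta=\alpha^2s$ in the second. Using $2|g_ug_v|\le g_u^2+g_v^2$, the symmetry of the kernels and $\lambda(v)\le ez$, we obtain
$$\mathcal R\ge-Cz\int\mathbb E\Big[\lambda(u)g_u^2\Big(\vartheta K_u+|\alpha|\int K'(u,v)\,dv\Big)\Big]du.$$

For each $u$, apply Lemma 2 to $g_u$ under the reduced Palm distribution at $u$. After multiplication by the intensity and integration over $u$, the expression in braces in that lemma becomes $\mathcal E(f)+\mathcal E_2(f)$. Hence
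$$\mathcal R\ge-C\tau\,\{\mathcal E(f)+\mathcal E_2(f)\},\qquad\tau=\vartheta(s^{3/2}+|\alpha|s^3)+|\alpha|s.$$
Explicitly,
$$\tau=\begin{cases}\alpha s^{3/2}+\alpha^2s^3+\alpha s,&\gamma\le1,\\\alpha^2s^{5/2}+|\alpha|^3s^4+|\alpha|s,&\gamma>1.\end{cases}$$
Under (3.3) with $c_2\le1$, we have $\tau\le3c_2$ in both cases. Choose $c_2$ so that $C\tau\le\eta/(1+\eta)$. Then (A.24) gives
$$\mathbb E(\mathcal Lf)^2\ge(1+\eta)^{-1}\mathcal E(f).$$

Bounded functions lie in the $L^2$ domain of $\mathcal L$, are dense, and are preserved by the semigroup. They therefore form a core. By the spectral theorem, the spectrum of $-\mathcal L$ avoids $(0,(1+\eta)^{-1})$. Since $\lambda>0$, only constants have $\mathcal E(f)=0$. This proves (3.4) for bounded $f$, and truncation gives the general case.

Taking $f=\#X$ gives $\operatorname{Var}(\#X)\le(1+\eta)\mathbb E\#X$. Thus $0\le\psi_L''(t)\le2\psi_L'(t)\le2e^{t+1}$, uniformly in $L$. The limit $\psi$ is therefore continuously differentiable. ∎

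### A.3 Proof of Corollary 2

Apply Theorem 1 with $\eta=\frac14\min(2p,1-2p)$, and let $|\log(\beta/\beta_c)|<\eta a$. Then $|\log(z/n)-a|\le2\eta a$. Below, $o(\cdot)$ refers to $a\to0$ and $M\to\infty$, which forces $s\to\infty$. All error terms are uniform in $L$ and in such $\beta$.

By (2.5), $\lambda/z=1+O(a)$ uniformly over configurations. Expanding (2.3) and using $\mathbb E\lambda(u|X)=\rho_L$, we get
$$\mathbb EV(u)/p=\rho_L/z-\alpha\,\mathbb E\nabla_uG(X^T)+O(a^2).$$
Again by (2.5), $\nabla_uG(X^T)=s-2X^T(B_u)+\Xi(X^T)$, where
$$\Xi(\mathbf x)=\big(\mathbf x(B_u)-s\big)_++\#\{x\in\mathbf x\cap B_u:\mathbf x(B_x)>s\}$$
is non-negative and increasing.

A process with conditional intensity at most $\zeta$ is stochastically dominated by a Poisson process of intensity $\zeta$ (Georgii and Küneth, 1997). For small $a$, the process $X^T$ is therefore dominated by a Poisson process of intensity $(1-p/2)n$. The GNZ formula and the law of large numbers for that process give $\mathbb E\,\Xi(X^T)=o(s)$. Also, $\mathbb EX^T(B_u)=(1-p)(s+1)(1+O(a))$. Hence
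$$\mathbb EV(u)/p=\rho_L/z+2a(1-2p)+o(a).$$

By (3.2) and convexity,
$$\liminf_{L\to\infty}\rho_L/z\ge1-3\eta a-O(a^2)\quad\text{if }\beta>\beta_c,$$
$$\limsup_{L\to\infty}\rho_L/z\le1-2a+3\eta a+O(a^2)\quad\text{if }\beta<\beta_c.$$
Choose the constants in (3.1) so that the error terms total at most $\eta a$. The resulting bounds for $\mathbb EV(u)/p$ are $1+2a(1-2p)-4\eta a$ and $1-4pa+4\eta a$. By the choice of $\eta$, they imply the two assertions. ∎
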